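# Product versus Sum: Sharp Rates for Internal Variation and Fusion Penalties in Generalized Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A piecewise constant tensor coefficient can be regularized by multiplying the total variations of its CP factors, which gives the Internal Variation (IV), or by adding them, which gives the fusion penalty. We ask whether this choice affects the rate of estimation. We study normal and logistic regression on $p\times\cdots\times p$ images of fixed order $D\ge3$, with a well-conditioned design and a known, fixed rank. The true factors have boundedly many well-separated jumps, and the component norms lie between a large multiple of $\sqrt{p/n}$ and a constant. For every such coefficient, we determine the error of both estimators under the best possible tuning, up to constants. The squared error of IV is of order $(\log p)/n$. Fusion incurs two further terms. One limits its global minimizer to the rate $n^{-2/D}$ for a single brick when $p\asymp n$. The other affects all its stationary points when the components have unequal sizes. We also prove a converse for rank at least two. A monotone componentwise penalty on the factor variations that is nearly parametric at all admissible amplitudes must grow like IV over the corresponding range, up to logarithmic factors. A similar gap between product and sum holds for lasso penalties on sparse factors.

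*Key words and phrases:* CP decomposition, fusion penalty, internal variation, lower bound, tensor regression.

## 1. Introduction

Regression on images is often made feasible by writing the coefficient in Canonical Polyadic (CP) form and penalizing its factor vectors. The customary choice is to add one penalty per factor, such as a lasso penalty (Zhou et al., 2013) or a fusion penalty (Li and Zhang, 2021). Feng et al. (2021) instead multiplied the total variations of the factors within each component, and called the result the Internal Variation (IV).

Bai et al. (in press) carried IV over to generalized linear models and gave an upper bound on its error, under prior bounds on the $\ell_1$ norms and variations of the factors. They also argued that IV is preferable to fusion, because a sum can neglect a factor of small variation. Their evidence for this comparison is numerical. It leaves open whether the product is better in rate, and whether better tuning or some third way of combining the variations would do equally well.

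The algebraic relation between sums and products is known. Since the factors can be rescaled, an additive penalty acts as a power of a product (Papalexakis et al., 2013; Cohen and Leplat, 2024). Proposition 2.1 of arXiv:2612.39497 gives a version for tensor regression. Multiplicative lasso penalties have been used by Chen et al. (2012) and He et al. (2018).

On the statistical side, van de Geer (2000, Chapter 10) gives upper bounds for powers of a roughness penalty, which for total variation require an exponent above $2/3$. Lower bounds valid for all tuning parameters are known for convex penalties (Bellec, 2018), and for some local minima of separable penalties on adversarial designs (Zhang et al., 2017). We know of no result that separates the rates of additive and multiplicative penalties on CP factors.

We give such a separation for well-conditioned designs, known rank, well-separated jumps and components above the noise level. Our contributions are as follows.

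First, we find the exact order of the best-tuned error for a family of penalties that contains both IV and fusion. The result holds signal by signal, and the lower bound covers every data-driven tuning rule.

Second, we find the exact order for the best stationary point, which is the relevant object for block relaxation. For fusion, it can be polynomially smaller than the error of every global minimizer. It can also be as large as the error without any penalty.

Third, we show that no monotone componentwise penalty on the factor variations improves on IV by more than a constant. For rank at least two, any such penalty that comes close at all admissible amplitudes must itself be close to IV over that range.

Fourth, we prove a corresponding separation for lasso penalties.

Sections 2 and 3 set up the model and the estimators. Section 4 states the results, Section 5 works out examples, and Section 6 discusses limitations. All proofs are in the Supplementary Material that follows.

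## 2. Methodology

### 2.1 Notation and operations

The symbol $\circ$ denotes the outer product. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors. Rank means CP rank. For $a\in\mathbb R^p$, let $\|a\|_{\rm TV}=\sum_{j<p}|a_{j+1}-a_j|$, and say that $a$ has a jump at $j$ if $a_{j+1}\ne a_j$. We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. Every mode has length $p$, so an image has $p^D$ voxels, and $D\ge3$ throughout.

### 2.2 Model framework

The images $\mathcal X_1,\dots,\mathcal X_n$ are treated as fixed. The responses $y_i$ are independent, with linear predictors $\langle\mathcal X_i,\mathcal A_0\rangle$. They are either normal with unit variance, in which case $\psi(t)=t^2/2$, or Bernoulli with the logit link, in which case $\psi(t)=\log(1+e^t)$. Up to a constant, the negative log-likelihood is

$$L(\mathcal A)=\sum_{i=1}^n\{\psi(\langle\mathcal X_i,\mathcal A\rangle)-y_i\langle\mathcal X_i,\mathcal A\rangle\}.$$

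Scalar covariates are omitted, as in Theorem 3 of Bai et al. (in press). The true coefficient is

$$\mathcal A_0=\sum_{r=1}^R\alpha_r\,u_1^r\circ\cdots\circ u_D^r,\qquad \|u_d^r\|=1,\quad \alpha_1\ge\cdots\ge\alpha_R>0 .$$

Two quantities govern the results:

$$\kappa=\alpha_1/\alpha_R,\qquad \tau=\alpha_R\sqrt{n/p}.$$

The first measures the imbalance between components. The second is the signal-to-noise ratio of the weakest component.

### 2.3 Product and sum regularization

For a decomposition $\mathcal A=\sum_{r=1}^R a_1^r\circ\cdots\circ a_D^r$, consider penalties of the form

$$\sum_{r=1}^R\phi\big(\|a_1^r\|_{\rm TV},\dots,\|a_D^r\|_{\rm TV}\big).\tag{2.1}$$

Here $\phi:[0,\infty)^D\to[0,\infty)$ is nondecreasing in each argument and continuous at the origin. It may depend on $n$ and $p$. IV corresponds to $\phi(t)=\prod_dt_d$. Fusion corresponds to $\phi(t)=\sum_d\omega_dt_d$, where we allow arbitrary mode weights $\omega_d>0$.

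Multiplying the factors of a component by positive numbers with product one leaves $\mathcal A$ unchanged. The infimum of (2.1) over these rescalings is $\sum_r\varphi(V_r)$, where

$$V_r=\sqrt{np^D}\prod_{d=1}^D\|a_d^r\|_{\rm TV},\qquad \varphi(v)=\inf\Big\{\phi(t):\sqrt{np^D}\,\prod_dt_d=v\Big\}.$$

The factor $\sqrt{np^D}$ is only a convenient unit. The *profile* $\varphi$ is nondecreasing. For IV it is proportional to $v$. For fusion it is proportional to $v^{1/D}$, by the inequality of arithmetic and geometric means. This is the rescaling identity cited in Section 1.

In particular, imbalance between the *modes* of one component can be rescaled away, so it cannot explain a difference between the minimizers. Any difference must come from the exponent.

## 3. Estimation

We consider the criterion

$$L(\mathcal A)+\lambda\sum_{r=1}^R\varphi(V_r),\qquad\lambda\ge0,\tag{3.1}$$

over decompositions with $R$ components and unconstrained factors. Any normalization for identifiability is applied after fitting. The main case is $\varphi(v)=v^q$ with $0<q\le1$, where $q=1$ is IV and $q=1/D$ is fusion.

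A *minimizer* means a global minimizer. Every minimizer of the likelihood penalized by (2.1) minimizes (3.1). For fusion, a global or local minimizer of (3.1) with no constant factor can conversely be rescaled into one of the original criterion. The minimizers in our upper bounds have no constant factor.

A decomposition is *stationary* if the criterion has no negative one-sided directional derivative with respect to any single factor vector. This includes local minimizers and all fixed points of exact block relaxation.

We measure accuracy by

$$\mathcal E(\widehat{\mathcal A})=n\|\widehat{\mathcal A}-\mathcal A_0\|^2 ,$$

so that a bounded $\mathcal E$ is the parametric rate.

## 4. Theoretical Properties

Fix $K\ge1$, $\bar\alpha>0$ and $\delta\in(0,1)$. The positive constants $c$, $C$ and $C_0$ depend only on $D,R,K,\bar\alpha,\delta$ and, where it appears, $q$. The values of $c$ and $C$ may change between occurrences.

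**(C1).** Every tensor $\mathcal H$ of rank at most $2R$ satisfies $\sum_i\langle\mathcal X_i,\mathcal H\rangle^2\le Kn\|\mathcal H\|^2$ and

$$L(\mathcal A_0+\mathcal H)-L(\mathcal A_0)-\langle\nabla L(\mathcal A_0),\mathcal H\rangle\ge K^{-1}n\,(\|\mathcal H\|^2\wedge\|\mathcal H\|).$$

**(C2).** Each $u_d^r$ has at least one jump, and all its jumps have size at least $1/(K\sqrt p)$. In each mode, the jump positions of $u_d^1,\dots,u_d^R$ are all distinct, and lie at distance at least $p/K$ from one another and from $0$ and $p$.

**(C3).** $\alpha_1\le\bar\alpha$, $\tau\ge C_0$ and $p\ge C_0$, where $C_0$ is sufficiently large.

Condition C1 does not involve the responses. Condition C2 covers, for example, sums of bricks with separated faces. Condition C3 forces $n$ to be at least a large multiple of the side length $p$, but allows $n\ll p^D$. The first condition holds for the usual simulation design.

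**Proposition 1.** *Let the entries of the $\mathcal X_i$ be independent standard normal. There are constants $K,c,C$, depending only on $D,R,\bar\alpha$, such that if $n\ge Cp$, then with probability at least $1-Ce^{-cn}$ Condition C1 holds simultaneously for all $\mathcal A_0$ with $R$ components and $\alpha_1\le\bar\alpha$.*

Theorems 1, 2 and 3(a) hold on a single event of probability at least $1-\delta$. This event does not depend on the penalty or on $\lambda$. Hence the lower bounds apply to BIC, to cross-validation, and to tuning by an oracle who knows $\mathcal A_0$.

**Theorem 1.** *Assume C1–C3, let $\varphi(v)=v^q$ with $0<q\le1$, and put*

$$\rho=\log p+\kappa^{1-q}+\frac{p^{1-2q}}{\tau^{2(1-q)}} .$$

*(a) For every $\lambda\ge0$, every minimizer satisfies $\mathcal E(\widehat{\mathcal A})\ge c\,(p\wedge\rho)$.*

*(b) For a suitable nonrandom $\lambda$, a minimizer exists, and every minimizer satisfies $\mathcal E(\widehat{\mathcal A})\le C\,(p\wedge\rho)$.*

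For IV, $\rho\asymp\log p$. The tuning in (b) then puts a weight of order $\sqrt{np^D\log p}$ on $\sum_r\prod_d\|a^r_d\|_{\rm TV}$, and requires no knowledge of $\kappa$ or $\tau$. For fusion,

$$\rho=\log p+\kappa^{1-1/D}+p^{1-2/D}\,\tau^{-2+2/D}.$$

The two extra terms have different causes. The slope of $v^q$ is larger at a weak component than at a strong one. A value of $\lambda$ that smooths the strong component therefore shrinks the weak one too much, which gives $\kappa^{1-q}$. In addition, a concave penalty charges little for making one factor very rough. Preventing such a fit to the noise requires a large $\lambda$, and the resulting bias is the last term. Only the first cause is local.

**Theorem 2.** *In the setting of Theorem 1, put $\rho_0=\log p+\kappa^{1-q}$.*

*(a) For every $\lambda\ge0$, every stationary point satisfies $\mathcal E(\widehat{\mathcal A})\ge c\,(p\wedge\rho_0)$. With $q=1/D$, this also holds for stationary points of the original fusion criterion, for all mode weights.*

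*(b) For a suitable nonrandom $\lambda$, some local minimizer satisfies $\mathcal E(\widehat{\mathcal A})\le C\,(p\wedge\rho_0)$.*

We next allow an arbitrary penalty of the form (2.1).

**Theorem 3.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing.*

*(a) Under C1–C3, for every $\lambda\ge0$, every minimizer satisfies $\mathcal E(\widehat{\mathcal A})\ge c\log p$.*

*(b) Let $R\ge2$, $p\ge C_0$ and $1\le k\le cp^{1/3}$, and fix factors satisfying C2. Suppose that for every choice of amplitudes in $[C_0\sqrt{p/n},\bar\alpha]$, in any order, C1 holds and, on an event of probability greater than $\delta$, some $\lambda$ has a minimizer with $\mathcal E(\widehat{\mathcal A})\le k$. Then there is $b>0$ such that*

$$b\le\frac{\varphi(v')-\varphi(v)}{v'-v}\le Ck^2b$$

*for all $v,v'\in[C\sqrt p,\,c\sqrt n]$ with $v'-v\ge Ck^{3/2}$.*

By part (a), IV is optimal within this class, up to a constant, at every admissible signal. In part (b), the interval is, up to constants, the range of $V_r$ over the admissible amplitudes. When $k$ is a power of $\log p$, the profile must grow linearly on that interval, up to powers of $\log p$. In this sense the product is the only way of combining the variations that attains a nearly parametric rate.

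The gap is not special to total variation. In the next result, $q=1/D$ is the additive lasso penalty on CP factors and $q=1$ is its multiplicative counterpart.

**Theorem 4.** *Replace $V_r$ by $\sqrt n\prod_d\|a_d^r\|_1$, and let $\varphi(v)=v^q$ with $0<q\le1$. Assume C1 and C3. Suppose that in each mode the vectors $u_d^r$ have disjoint supports of size at most $K$. Put*

$$\rho_1=\kappa^{2(1-q)}+(p/\tau^2)^{1-q}.$$

*With probability at least $1-\delta$, every minimizer for every $\lambda\ge0$ satisfies $1+\mathcal E(\widehat{\mathcal A})\ge c\,(p\wedge\rho_1)$. On the same event, for a suitable nonrandom $\lambda$, minimizers exist and satisfy $\mathcal E(\widehat{\mathcal A})\le C\{p\wedge(\rho_1\log p)\}$.*

## 5. Examples

Table 1 specializes Theorems 1 and 2 to three-dimensional images with $\alpha_1\asymp1$.

**Table 1.** Order of $n\|\widehat{\mathcal A}-\mathcal A_0\|^2$ under the best tuning, for $D=3$ and under C1–C3.

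| Signal | IV minimizer | Fusion, best stationary point | Fusion minimizer |
|---|---|---|---|
| One brick, $p\le n^{2/3}$ | $\log p$ | $\log p$ | $\log p$ |
| One brick, $p\asymp n$ | $\log p$ | $\log p$ | $p^{1/3}$ |
| Two bricks, $\kappa\ge p^{3/2}$ | $\log p$ | $p$ | $p$ |

In the second row, a suitable local minimum of the fusion criterion is more accurate than the global one. For general $D$, the best-tuned fusion minimizer in that row has squared error of order $n^{-2/D}$. Its rate deteriorates with $D$, although the signal has rank one. For a sparse rank-one signal in the same regime, Theorem 4 gives a lower bound of order $n^{-1/D}$ for the additive lasso, against an upper bound of order $(\log n)/n$ for the product.

In the last row, fusion does no better in order than the unpenalized CP fit. That row requires $n$ of order at least $p^4$, but a polynomial gap appears as soon as $\kappa$ is any positive power of $p$.

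## 6. Discussion

The results support the preference of Bai et al. (in press) for IV and identify its source, which is that IV is linear in the size of each component.

We assume a known rank, a bounded number of jumps and a well-conditioned design. The constants are not explicit, so we make no claim about particular sample sizes. We also do not show that an algorithm reaches the IV minimizer.

Methods that give each component its own adaptive weight, or that constrain the factor norms during optimization (Allen, 2012), fall outside (3.1). Our lower bounds do not apply to them. Extending the comparison to overspecified ranks and strongly correlated voxels remains open.

## Supplementary Material

### S.1 Geometry of the decomposition

Divide each $\mathcal X_i$ by $\sqrt n$ and multiply all coefficient tensors by $\sqrt n$. The true amplitudes become $\sigma_r=\sqrt n\,\alpha_r$, so that $\sigma_R=\tau\sqrt p$ and $\sigma_1=\kappa\sigma_R$. The right sides in C1 become $K\|\mathcal H\|^2$ and $K^{-1}(\|\mathcal H\|^2\wedge\sqrt n\|\mathcal H\|)$.

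Write $\epsilon=\|\widehat{\mathcal A}-\mathcal A_0\|$ in these units, so $\epsilon^2=\mathcal E(\widehat{\mathcal A})$. With $J(a)=\sqrt p\,\|a\|_{\rm TV}$, the variation of a component is $\prod_dJ(a_d^r)$. We write $V_r$ for its true value and $\widehat V_r$ for its fitted value. The constant $C_0$ is chosen after the constants in the estimates below.

**Lemma 1.** *We have $c\le J(u_d^r)\le C$. There are vectors $f_d^r$ with $\|f_d^r\|\le C$ such that*

$$\langle f_d^r,u_d^s\rangle=J(u_d^r)\,1\{r=s\},\qquad \sum_r|\langle f_d^r,a\rangle|\le J(a)\quad\text{for all }a .$$

*Proof.* The vector $u=u_d^r$ has at most $K$ jumps, and its entries are bounded by $\sqrt{K/p}$. Together with the minimal jump size, this gives the first claim.

Let $\ell=\lfloor p/(2K)\rfloor$ and

$$\zeta_j=\sum_t\operatorname{sign}(u_{t+1}-u_t)\,(1-|j-t|/\ell)_+ ,$$

where $t$ runs over the jumps of $u$. Define $\langle f_d^r,a\rangle=\sqrt p\sum_j\zeta_j(a_{j+1}-a_j)$. Within a mode, the tents have disjoint supports and vanish at $0$ and $p$. This gives both displayed properties. Summation by parts bounds each entry of $f_d^r$ by $\sqrt p/\ell$. ∎

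It follows that $V_r\asymp\sigma_r$, and that each matrix $[u_d^1,\dots,u_d^R]$ has singular values in $[c,C]$. The next lemma uses Jennrich's simultaneous diagonalization (see Leurgans et al., 1993). Its constants do not depend on $\kappa$.

**Lemma 2.** *There is $c_0>0$ such that any decomposition with $R$ components and $\epsilon\le c_0\sigma_R$ can be ordered and written as $\widehat{\mathcal A}=\sum_r\hat\sigma_r\,\hat u_1^r\circ\cdots\circ\hat u_D^r$, with unit vectors $\hat u_d^r=u_d^r+h_d^r$ and*

$$|\hat\sigma_r-\sigma_r|+\sigma_r\|h_d^r\|\le C\epsilon .$$

*Proof.* Let $\Pi_d$ project onto the span of the fitted factors in mode $d$. Contract $\widehat{\mathcal A}-\mathcal A_0$ with $f_{d'}^r$ in every mode $d'\ne d$. This gives $\|u_d^r-\Pi_du_d^r\|\le C\epsilon/\sigma_r$. Thus the vectors $\Pi_du_d^r$ form a well-conditioned basis of that span. In these bases,

$$\sum_s b_1^s\circ\cdots\circ b_D^s=\sum_r\sigma_r\,e_r\circ\cdots\circ e_r+O(\epsilon),$$

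where the $e_r$ are coordinate vectors and each $B_d=[b_d^1,\dots,b_d^R]$ is invertible.

Contract mode 3 with $(1/\sigma_r)_r$ or with $(r/\sigma_r)_r$, and all later modes with the vector of ones. We obtain

$$N=B_1\Lambda B_2^T=I+O(c_0),\qquad N'=B_1\Lambda'B_2^T=\operatorname{diag}(1,\dots,R)+O(c_0),$$

with $\Lambda,\Lambda'$ diagonal. The columns of $B_1$ form an eigenbasis of $N'N^{-1}=\operatorname{diag}(1,\dots,R)+O(c_0)$. Hence $B_1=I+O(c_0)$ after ordering and scaling its columns. The identity $\Lambda B_2^T=B_1^{-1}N$ gives the same for $B_2$, in the same order. Any other mode can play the role of mode 2.

We may therefore write the fit as $\sum_s\tilde\sigma_s\,b_1^s\circ\cdots\circ b_D^s$, where each $B_d$ has unit diagonal and off-diagonal entries $O(c_0)$. Put $\mu=\max_{d,\,j\ne s}|\tilde\sigma_sB_d(j,s)|$. The entry with index $j$ in mode $d$ and index $r\neq j$ in all other modes gives

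$$\tilde\sigma_rB_d(j,r)+\sum_{s\ne r}\tilde\sigma_sB_d(j,s)\prod_{d'\ne d}B_{d'}(r,s)=O(\epsilon).$$

Since $D\ge3$, each term of the sum has at least two off-diagonal factors. So $\mu\le C\epsilon+Cc_0\mu$, and $\mu\le C\epsilon$ for small $c_0$. The diagonal entries then give $|\tilde\sigma_r-\sigma_r|\le C\epsilon$. Returning to the original coordinates and normalizing completes the proof. ∎

After decreasing $c_0$ if necessary, the two lemmas show that $\epsilon\le c_0\sigma_R$ implies

$$\hat\sigma_r\asymp\sigma_r,\qquad J(\hat u_d^r)\ge\langle f_d^r,\hat u_d^r\rangle\ge J(u_d^r)-C\epsilon/\sigma_r\ge c.\tag{S.1}$$

### S.2 The noise

Let $\xi_i=y_i-Ey_i$ and $\mathcal G=-\nabla L(\mathcal A_0)=\sum_i\xi_i\mathcal X_i$. Let $g_d^r\in\mathbb R^p$ be the contraction of $\mathcal G$ with $u_{d'}^r$ in all modes $d'\ne d$. Fix a jump $t$ of $u_1^1$. By changing the signs of two factors, we may assume it is upward.

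**Lemma 3.** *With probability at least $1-\delta$, the following hold for every $g=g_d^r$.*

*(a) $|\langle\mathcal G,\mathcal H\rangle|\le C\sqrt p\,\|\mathcal H\|$ for all $\mathcal H$ of rank at most $2R$. Also, $|\langle g,u_d^r\rangle|\le C$ and $\|g\|_\infty\le C\sqrt{\log p}$.*

*(b) $|\langle g,v\rangle|\le C\{\|v\|+\sqrt{\|v\|J(v)}\}$ for all $v$.*

*(c) $|\langle g,v\rangle|\le C\sqrt{\log p}\,\|v\|$ whenever $v$ is supported on a constant piece of $u_d^r$, and is monotone and of one sign there.*

*(d) For every $k\in[C,p]$ there is a unit vector $v$ with $J(v)\le3k$ and $\langle g,v\rangle\ge c\sqrt k$.*

*(e) For every integer $t'$ with $|t'-t|\le\log p$ there is a unit vector $w$ with $\langle g_1^1,w\rangle\le-c\sqrt{\log p}$, which vanishes up to index $t'$ and is nonnegative and nonincreasing afterwards.*

*Proof.* For a unit rank-one $\mathcal H$, the variable $\langle\mathcal G,\mathcal H\rangle$ is centered and sub-Gaussian with variance proxy $K$. Its variance is at least $2/K$, as is seen by applying the curvature bound in C1 to small multiples of $\mathcal H$. We choose constants so that each part fails with probability at most $\delta/5$.

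(a) A union bound over a $1/(2D)$-net of each unit sphere handles rank one. A tensor of rank at most $2R$ is a sum of at most $(2R)^D$ orthogonal rank-one tensors. The other two claims are sub-Gaussian tail bounds.

(b) Functions on $[0,1]$ with supremum and variation at most $B$ have $L_2$ entropy at most $CB/\eta$ at radius $\eta$ (see van de Geer, 2000, Chapter 2). Identify $v$ with the step function taking the values $\sqrt p\,v_j$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives

$$\sup\{|\langle g,v\rangle|:\|v\|\le1,\ J(v)\le2^l\}\le C(2^{l/2}+x)$$

with probability at least $1-2e^{-x^2}$. Take $x$ to be a large multiple of $2^{l/2}$, and sum the failure probabilities over $l\ge0$.

(c) By symmetry, index the piece from $1$ and take $v$ nonnegative and nonincreasing. Let $2^{l/2}S_l$ be the largest absolute partial sum of $g$ within the block $[2^l,2^{l+1})$ of the piece. Dudley's bound gives $ES_l^2\le C$. Summation by parts yields

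$$|\langle g,v\rangle|\le\sum_l2^{l/2}v_{2^l}S_l\le\sqrt2\,\|v\|\Big(\sum_lS_l^2\Big)^{1/2}.$$

There are $O(\log p)$ blocks, so Markov's inequality applies.

(d) It suffices to treat dyadic $k$. Partition the indices into $k$ intervals of length at least $p/(2k)$, and let $P_k$ project onto the vectors that are constant on each. Unit vectors in its range have $J\le3k$.

We have $\|P_kg\|^2=\xi^TQ\xi$, where $Q$ has rank at most $k$ and operator norm at most $K$. This form has mean at least $2k/K$ and variance at most $Ck$. Thus $\|P_kg\|^2\ge k/K$ except with probability $C/k$. Sum over dyadic $k$ above a large constant, and take $v=P_kg/\|P_kg\|$.

(e) For $\sqrt p\le2^l\le p/K$, let $\chi_l=2^{-l/2}1_{(t,t+2^l]}$. The Gram matrix of these vectors has entries $2^{-|l-l'|/2}$, so its operator norm is bounded. Hence $T=\sum_l(-\langle g_1^1,\chi_l\rangle)_+$ is a convex, $C\sqrt{\log p}$-Lipschitz function of $y$. Each summand has mean at least $c$, by the moment bounds at the start of the proof.

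A convex $B$-Lipschitz function of independent unit-variance normal or $[0,1]$-valued variables has variance at most $B^2$ (Boucheron et al., 2013, Theorems 3.17 and 3.20). Therefore $T\ge c\log p$ except with probability $C/\log p$.

Now sum the vectors $2^{-l/2}1_{(t',t+2^l]}$ over those $l$ with $\langle g_1^1,\chi_l\rangle<0$. Replacing the left endpoint $t$ by $t'$ has changed this sum by at most $Cp^{-1/4}\log p$ in $\ell_1$ norm. By (a), its inner product with $g_1^1$ is at most $-c\log p$. Its norm is at most $C\sqrt{\log p}$, and normalizing gives $w$. ∎

Sections S.3–S.5 and the next lemma work on this event. The lemma uses the lower interpolant construction of Lin et al. (2016).

**Lemma 4.** *For $u=u_d^r$, $g=g_d^r$ and every $h$,*

$$|\langle g,h\rangle|\le C\sqrt{\log p}\,\|h\|+C\big[\|h\|\,\{J(u+h)-J(u)\}_+\big]^{1/2}.$$

*Proof.* Let $I=\{a,\dots,b\}$ be a constant piece of $u$, and write ${\rm TV}_I$ for the variation within it. Put $s=\operatorname{sign}(h_a)$ and $z_j=s\min_{a\le i\le j}(sh_i)_+$. Then $z$ is monotone and of one sign, and both $|z_j|$ and $|h_j-z_j|$ are at most $|h_j|$. Each nonzero increment of $z$ has the sign of the corresponding increment of $h$ and is no larger in size. Thus

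$${\rm TV}_I(h-z)={\rm TV}_I(h)-|h_a|+|z_b|,\qquad |z_b|\le\|h\|\sqrt{K/p}.$$

Apply the same construction to $h-z$ from the right, obtaining $z'$. The remainder $h^\circ=h-z-z'$ vanishes at $a$ and $b$, satisfies $|h^\circ_j|\le|h_j|$, and obeys

$${\rm TV}_I(h^\circ)\le{\rm TV}_I(h)-|h_a|-|h_b|+2|z_b|.$$

By the triangle inequality at the jumps of $u$, the sum over pieces of ${\rm TV}_I(h)-|h_a|-|h_b|$ is at most $\|u+h\|_{\rm TV}-\|u\|_{\rm TV}$. Hence $J(h^\circ)\le J(u+h)-J(u)+C\|h\|$. Apply Lemma 3(b) to $h^\circ$, and Lemma 3(c) to the at most $2K$ monotone parts. ∎

### S.3 Proofs of Theorems 1(b) and 2(b)

Let $M\ge1$ be a large constant. Take $\lambda=M\sqrt\rho\,\sigma_R^{1-q}$ if $M^2\rho\le p$, and $\lambda=0$ otherwise. Let $\mathcal S$ be the set of $R$-tuples of components whose criterion is at most that of the truth. On $\mathcal S$,

$$K^{-1}(\epsilon^2\wedge\sqrt n\,\epsilon)+\lambda\sum_r(\widehat V_r^q-V_r^q)\le\langle\mathcal G,\widehat{\mathcal A}-\mathcal A_0\rangle.\tag{S.2}$$

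*Step 1: localization.* Define an $R\times R$ matrix by $F(\mathcal A)_{rs}=\langle\mathcal A,f_1^r\circ f_2^s\circ\cdots\circ f_D^s\rangle$. By Lemma 1, $F(\mathcal A_0)=\operatorname{diag}(V_r)$ and $\|F(\widehat{\mathcal A})-F(\mathcal A_0)\|\le C\epsilon$. Moreover, $F$ maps the $r$th fitted component to a matrix of rank at most one and norm at most $\widehat V_r$.

For $0<q\le1$, the sum of the $q$th powers of the singular values is subadditive (Rotfel'd, 1967). Combining this with Weyl's inequality gives

$$\sum_r\widehat V_r^q\ge\sum_r(V_r-C\epsilon)_+^q\ge\sum_rV_r^q-C\sigma_R^{q-1}\epsilon .$$

Since $\lambda\sigma_R^{q-1}\le\sqrt p$, (S.2) and Lemma 3(a) give $\epsilon^2\wedge\sqrt n\,\epsilon\le C\sqrt p\,\epsilon$, with $C$ independent of $M$. By C3, $p/n\le\bar\alpha^2/C_0^2$. Hence

$$\epsilon\le C\sqrt p\le(c_0\sigma_R)\wedge\sqrt n\quad\text{on }\mathcal S .$$

Lemma 2 now shows that $\mathcal S$ is bounded. The variation of a component is a multiple of the $\ell_1$ norm of its mixed differences, so the criterion is continuous in the components. Thus $\mathcal S$ is compact and a minimizer exists. This settles the case $\lambda=0$.

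*Step 2: expansion.* Put $x_r=\sigma_r\sum_d\{J(\hat u_d^r)-J(u_d^r)\}_+$, and expand each fitted component in the vectors $h_d^r$. By Lemmas 2 and 3(a), the changes in amplitude contribute at most $C\epsilon$ to the right side of (S.2). Terms with two or more $h$'s contribute at most $C\sqrt p\,\epsilon^2/\sigma_R=C\epsilon^2/\tau$. By Lemmas 3(a) and 4, each linear term is at most $C\epsilon\sqrt{\log p}+C(\sqrt{\epsilon x_r}\wedge\epsilon\sqrt p)$. Young's inequality therefore gives

$$\langle\mathcal G,\widehat{\mathcal A}-\mathcal A_0\rangle\le\frac{\epsilon^2}{2K}+C\log p+C\sum_r(x_r^{2/3}\wedge p).\tag{S.3}$$

By Lemma 2 and (S.1), $\widehat V_r/V_r\ge(1-C\epsilon/\sigma_r)(1+cx_r/\sigma_r)$, where the first factor is at least $1/2$. Using $(1+z)^q-1\ge c(z\wedge z^q)$ for $z\ge0$, and $\lambda\sigma_r^{q-1}\le M\sqrt\rho$, we get

$$\lambda(\widehat V_r^q-V_r^q)\ge c\lambda\,(\sigma_r^{q-1}x_r\wedge x_r^q)-CM\sqrt\rho\,\epsilon .\tag{S.4}$$

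*Step 3: comparison.* We claim that for all $x\ge0$,

$$x^{2/3}\wedge p\le\rho+M^{-1}\lambda\,(\sigma_r^{q-1}x\wedge x^q).\tag{S.5}$$

For the linear branch, use $x^{2/3}\le\rho+x/\sqrt\rho$ and $M^{-1}\lambda\sigma_r^{q-1}\ge\sqrt\rho\,\kappa^{q-1}\ge1/\sqrt\rho$.

For the other branch with $q\le2/3$, use $x^{2/3}\wedge p\le x^qp^{1-3q/2}$. The last term of $\rho$ ensures that $M^{-1}\lambda=\sqrt\rho\,(\tau\sqrt p)^{1-q}\ge p^{1-3q/2}$. For $q>2/3$, use $x^{2/3}\le1+x^q$ and $M^{-1}\lambda\ge1$. This proves (S.5).

Choose $M$ large enough that half of the first term in (S.4) absorbs the corresponding contribution from (S.3) and (S.5). Then (S.2) and Young's inequality give

$$\epsilon^2+\lambda\sum_r(\sigma_r^{q-1}x_r\wedge x_r^q)\le C\rho\quad\text{on }\mathcal S.\tag{S.6}$$

This proves Theorem 1(b).

*Step 4: a local minimizer.* Repeat the argument with $\rho_0$ in place of $\rho$. The case $\lambda=0$ is again settled by Step 1. Otherwise, note that the true components are at mutual distance at least $c\sigma_R$. The ordering in Lemma 2 is therefore locally constant on $\mathcal S$, and $\max_rx_r/\sigma_r$ is continuous there.

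Minimize the criterion over the nonempty compact subset of $\mathcal S$ on which this maximum is at most one. On that subset only the linear branch of (S.5) is needed, and it holds with $\rho_0$. Hence (S.6) holds there with $\rho_0$. In particular,

$$x_r/\sigma_r\le C\rho_0/(\lambda\sigma_r^q)\le C\sqrt{\rho_0}/\sigma_R\le C/\tau<1 .$$

Any sufficiently close decomposition with a smaller criterion would lie in the same subset. So the restricted minimizer is a local minimizer of (3.1), which proves Theorem 2(b). ∎

### S.4 Proofs of Theorems 1(a), 2(a) and 3(a)

Consider any fit covered by these statements. We may assume $\epsilon^2\le c_1p$ for a small constant $c_1$ fixed below, since otherwise the bounds hold already. Lemma 2 then applies.

Let $\hat g_d^r$ be the contraction of $-\nabla L(\widehat{\mathcal A})$ with $\hat u_{d'}^r$ in all modes $d'\ne d$. Put $m_r=\langle\hat g_d^r,\hat u_d^r\rangle$, which does not depend on $d$.

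Since $\psi''\le1$, C1 gives $|\langle\nabla L(\widehat{\mathcal A})-\nabla L(\mathcal A_0),\mathcal H\rangle|\le K\epsilon\|\mathcal H\|$ for rank-one $\mathcal H$. Replacing fitted by true factors in a contraction of $\mathcal G$ costs at most $C\sqrt p\,\epsilon/\sigma_r\le C\epsilon$. Thus

$$\|\hat g_d^r-g_d^r\|\le C\epsilon,\qquad|m_r|\le C(1+\epsilon).\tag{S.7}$$

Adding $v$ to the factor $\hat\sigma_r\hat u_d^r$ changes $L$ by at most

$$-\langle\hat g_d^r,v\rangle+K\|v\|^2.\tag{S.8}$$

Finally, all our penalties are monotone. If small steps in some direction do not increase the variation of a factor, the derivative of $L$ in that direction must be nonnegative.

*Step 1: the logarithm.* Suppose $\epsilon^2\le\log p$, and let $\ell=\lceil\log p\rceil$. If $\hat u_1^1$ were nonincreasing on $\{t-\ell+1,\dots,t+\ell\}$, pairing indices across $t$ would give $\|h_1^1\|^2\ge\ell/(2K^2p)$. But Lemma 2 gives $\|h_1^1\|^2\le C(\log p)/(C_0^2p)$. So $\hat u_1^1$ has an upward jump at some $t'$ with $|t'-t|\le\log p$.

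Take $w$ from Lemma 3(e). For small $s>0$, subtracting $sw$ reduces this jump by $sw_{t'+1}$ and adds at most that much variation elsewhere. Hence

$$0\le\langle\hat g_1^1,w\rangle\le-c\sqrt{\log p}+C\epsilon .$$

In all cases, therefore, $\epsilon^2\ge c\log p$. This proves Theorem 3(a). It also gives $|m_r|\le C\epsilon$.

*Step 2: the effective penalty.* We bound $m_r$ from below as well, in the spirit of the noise barrier of Bellec (2018). Apply Lemma 3(d) with $k/c_1$ in place of $k$, and use (S.7). For small enough $c_1$, each $k\in[\epsilon^2,c_1p]$ has a unit vector $v$ with

$$\langle\hat g_d^r,v\rangle\ge\sqrt k,\qquad J(v)\le Ck.\tag{S.9}$$

By (S.8) and (S.1), adding $\sqrt k\,v/(2K)$ to $\hat\sigma_r\hat u_d^r$

$$\text{lowers }L\text{ by at least }k/(4K)\text{ and raises }\widehat V_r\text{ by at most }C\widehat V_rk^{3/2}/\sigma_r.\tag{S.10}$$

Moving $\hat u_d^r$ toward any vector of no greater variation does not increase its variation. By homogeneity, it follows that $m_r\ge0$ and

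$$\langle\hat g_d^r,v\rangle\le m_rJ(v)/J(\hat u_d^r)\quad\text{for all }v.\tag{S.11}$$

Taking $k=\epsilon^2$ in (S.9) yields

$$m_r/J(\hat u_d^r)\ge c/\epsilon,\qquad\text{and so}\qquad c/\epsilon\le m_r\le C\epsilon.\tag{S.12}$$

Now put $x=\sigma_r\{J(\hat u_d^r)-J(u_d^r)\}$. If $x>0$, then (S.11) with $v=u_d^r$, followed by (S.7), Lemma 4 and Step 1, gives

$$cx/\epsilon\le\sigma_r\langle\hat g_d^r,h_d^r\rangle\le C\epsilon^2+C\sqrt{\epsilon x}.$$

Together with (S.1), this shows that

$$|J(\hat u_d^r)-J(u_d^r)|\le C\epsilon^3/\sigma_r.\tag{S.13}$$

*Step 3: imbalance.* For $\varphi(v)=v^q$, differentiating in the amplitude gives

$$\hat\sigma_rm_r=q\lambda\widehat V_r^q.\tag{S.14}$$

For the original fusion criterion, differentiating in the scale of each factor shows that $\hat\sigma_rm_r$ equals each of the $D$ penalty terms of component $r$. Their geometric mean gives (S.14) with $q=1/D$, after redefining $\lambda$ by a factor common to all $r$.

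If $\epsilon^2\ge\kappa$, then $\epsilon^2\ge\kappa^{1-q}$. Otherwise $\epsilon^3\le\kappa\sqrt p\le\sigma_1$, and (S.13) gives $\widehat V_1\le C\sigma_1$. Also $\widehat V_R\ge c\sigma_R$ by (S.1). Then (S.12) and (S.14) imply

$$\lambda\sigma_1^{q-1}\ge c/\epsilon,\qquad\lambda\sigma_R^{q-1}\le C\epsilon .$$

Dividing gives $\epsilon^2\ge c\kappa^{1-q}$. With Step 1, this proves Theorem 2(a).

*Step 4: a rough competitor.* Let the fit be a global minimizer. Apply (S.10) with $r=R$ and $k=c_1p$. By optimality, subadditivity of $v^q$, (S.14) and (S.12),

$$cp\le\lambda\widehat V_R^q\,(Cp/\tau)^q\le C\epsilon\,\tau\sqrt p\,(p/\tau)^q .$$

Thus $\epsilon^2\ge cp^{1-2q}\tau^{-2(1-q)}$, which completes Theorem 1(a). ∎

### S.5 Proof of Theorem 3(b)

For each choice of amplitudes, the event in the hypothesis meets the event of Lemma 3. Take an outcome in the intersection, with its $\lambda$ and its minimizer. Steps 1 and 2 of Section S.4 apply.

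Since $\epsilon^3\le k^{3/2}\le\sigma_r$, Lemma 2 and (S.13) give $\widehat V_r\asymp\sigma_r$ and $|\widehat V_r-V_r|\le Ck^{3/2}$. Let $\Delta$ be a large constant multiple of $k^{3/2}$. For small enough $c$, the restriction $k\le cp^{1/3}$ ensures $\Delta\le\sqrt p$.

The move (S.10) starts at a variation of at least $V_r-\Delta$ and ends at a variation of at most $V_r+\Delta$. Optimality and monotonicity give

$$\lambda\{\varphi(V_r+\Delta)-\varphi(V_r-\Delta)\}\ge k/(4K).$$

Alternatively, shrink component $s$ until its variation is $V_s-3\Delta$, which is positive by C3. Its amplitude falls by at most $C\Delta$. By (S.7) and (S.8), $L$ rises by at most $C\epsilon\Delta+C\Delta^2\le Ck^3$. Hence

$$\lambda\{\varphi(V_s-\Delta)-\varphi(V_s-3\Delta)\}\le Ck^3 .$$

Write $\Gamma(v)=\varphi(v+2\Delta)-\varphi(v)$. Eliminating $\lambda$ leaves the nonrandom conclusions

$$\Gamma(V_r-\Delta)>0,\qquad\Gamma(V_s-3\Delta)\le Ck^2\,\Gamma(V_r-\Delta).$$

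For $r\ne s$, the two amplitudes vary independently. So, for suitable constants, $0<\Gamma(v)\le Ck^2\Gamma(v')$ whenever the windows $[v,v+2\Delta]$ and $[v',v'+2\Delta]$ lie in $[C\sqrt p,c\sqrt n]$. All these increments therefore lie in $[\beta,Ck^2\beta]$ for some $\beta>0$.

An interval of length $\ell\ge2\Delta$ contains at least $\ell/(4\Delta)$ nonoverlapping windows. It is also covered by at most $\ell/\Delta$ windows contained in it. The theorem follows with $b=\beta/(4\Delta)$. ∎

### S.6 Proof of Theorem 4

Take $J=\|\cdot\|_1$. Lemma 1 holds with $f_d^r=\operatorname{sign}(u_d^r)$, so Lemma 2 and (S.1) hold too. Lemma 3(a) and the bound $\|g_d^r\|\ge c\sqrt p$ from Lemma 3(d) did not use C2. On their event, (S.7), (S.8), (S.11) and (S.14) remain valid.

For the lower bound, assume $\epsilon^2\le c_1p$. The vector $v=g_d^r/\|g_d^r\|$ has $\langle\hat g_d^r,v\rangle\ge c\sqrt p$ and $J(v)\le\sqrt p$. Hence $m_1\ge c$ by (S.11). If $\epsilon\le\kappa$, then $J(\hat u_d^1)\le C+C\sqrt p\,\epsilon/\sigma_1\le C$, and (S.14) gives

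$$\lambda\sigma_1^{q-1}\ge c,\qquad\lambda\sigma_R^{q-1}\le C(1+\epsilon).$$

Thus $1+\epsilon\ge c\kappa^{1-q}$, which is also true if $\epsilon>\kappa$.

Next, with $r=R$, add a small multiple of $\sqrt p\,v$ to $\hat\sigma_R\hat u_d^R$. This lowers $L$ by at least $cp$ and raises $\widehat V_R$ by at most $C\widehat V_R\sqrt p/\tau$. As in Step 4 of Section S.4,

$$cp\le C(1+\epsilon)\,\tau\sqrt p\,(\sqrt p/\tau)^q ,$$

so $1+\epsilon\ge c(\sqrt p/\tau)^{1-q}$.

For the upper bound, follow Section S.3 with $\rho=\rho_1\log p$. Step 1 and (S.4) are unchanged. In place of Lemma 4, use $\|g\|_\infty\le C\sqrt{\log p}$ and

$$\|h\|_1\le J(u+h)-J(u)+2\sqrt K\|h\| .$$

Then (S.3) holds with $(x_r\sqrt{\log p})\wedge p$ in place of $x_r^{2/3}\wedge p$. This quantity is at most $\sqrt{\log p}\,(x_r\wedge x_r^qp^{1-q})$. The two terms of $\rho_1$ give

$$M^{-1}\lambda\sigma_r^{q-1}\ge\sqrt{\log p},\qquad M^{-1}\lambda\ge p^{1-q}\sqrt{\log p}.$$

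So the analogue of (S.5) holds, and (S.6) follows. ∎

### S.7 Proof of Proposition 1

We return to the original units. By the tensor restricted isometry theorem of Rauhut et al. (2017), any fixed set of $m\ge Cp$ observations satisfies

$$\tfrac12m\|\mathcal H\|^2\le\sum_i\langle\mathcal X_i,\mathcal H\rangle^2\le\tfrac32m\|\mathcal H\|^2$$

for all $\mathcal H$ of multilinear rank at most $(2R,\dots,2R)$, with probability at least $1-e^{-cm}$. For a small constant $\gamma$, a union bound makes this hold for all sets of at least $(1-\gamma)n$ observations. The first part of C1 follows.

Let $\mathcal H$ have rank at most $2R$ and $\|\mathcal H\|\le1$. Since $\|\mathcal A_0\|\le R\bar\alpha$, there is a constant $B$ such that at most $\gamma n$ observations have $|\langle\mathcal X_i,\mathcal A_0\rangle|>B$ or $|\langle\mathcal X_i,\mathcal H\rangle|>B$. These contribute nonnegatively to the Taylor remainder in C1. For the others, $\psi''\ge\min_{|t|\le2B}\psi''(t)>0$ along the relevant segment. The remainder is therefore at least $cn\|\mathcal H\|^2$. Convexity along rays gives the bound $cn\|\mathcal H\|$ when $\|\mathcal H\|>1$. ∎

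## References

Allen, G. I. (2012). Regularized tensor factorizations and higher-order principal components analysis. arXiv:1202.2476.

Bai, Y., T. Li, and Y. Sui (in press). Generalized tensor regression with internal variation regularization. *Statistica Sinica*. doi:10.5705/ss.202024.0281.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Chen, K., K.-S. Chan, and N. C. Stenseth (2012). Reduced rank stochastic regression with a sparse singular value decomposition. *Journal of the Royal Statistical Society, Series B 74*, 203–221.

Cohen, J. E. and V. Leplat (2024). Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models. arXiv:2403.18517.

Feng, L., X. Bi, and H. Zhang (2021). Brain regions identified as being associated with verbal reasoning through the use of imaging regression via internal variation. *Journal of the American Statistical Association 116*, 144–158.

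He, L., K. Chen, W. Xu, J. Zhou, and F. Wang (2018). Boosted sparse and low-rank tensor regression. *Advances in Neural Information Processing Systems 31*.

Leurgans, S. E., R. T. Ross, and R. B. Abel (1993). A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications 14*, 1064–1083.

Li, C. and H. Zhang (2021). Tensor quantile regression with application to association between neuroimages and human intelligence. *The Annals of Applied Statistics 15*, 1455–1477.

Lin, K., J. Sharpnack, A. Rinaldo, and R. J. Tibshirani (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.

Papalexakis, E. E., N. D. Sidiropoulos, and R. Bro (2013). From K-means to higher-way co-clustering: multilinear decomposition with sparse latent factors. *IEEE Transactions on Signal Processing 61*, 493–506.

Rauhut, H., R. Schneider, and Ž. Stojanac (2017). Low rank tensor recovery via iterative hard thresholding. *Linear Algebra and its Applications 523*, 220–262.

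*Renewable sparse tensor-on-tensor regression with modewise subspace correction* (2026). arXiv:2612.39497.

Rotfel'd, S. Yu. (1967). Remarks on the singular numbers of a sum of completely continuous operators. *Functional Analysis and Its Applications 1*, 252–253.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics 11*, 752–799.

Zhou, H., L. Li, and H. Zhu (2013). Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association 108*, 540–552.
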